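\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}

\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\lcm}{lcm}
\DeclareMathOperator{\quo}{quo}

\title{\LARGE \bf Admissible Graph Topologies for Consensus over Finite Fields - Large Primes, Roots of Unity and NP-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
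This paper studies which directed communication graphs can be weighted so that $N$ agents reach nontrivial consensus over the prime field $\Fp$. Every edge must carry a nonzero weight, while the self-weights are free. For $p>10(N!)^5$, we prove that every strongly connected graph can be so weighted, and we count its consensus matrices asymptotically. In the same range, a spanning tree suffices on all $N$-node graphs if and only if $p\equiv1$ modulo $\lcm(1,\dots,N-1)$. In contrast, for each fixed odd prime the decision problem is NP-complete, even for strongly connected graphs. The main step is to show that, in characteristic $p>N$, the matrices with the consensus spectrum on a strongly connected graph form an absolutely irreducible variety.
\end{abstract}

\section{Introduction and Preliminaries} \label{sec:intro} \noindent
In a finite-field consensus network, each agent stores one symbol and repeatedly replaces it by a linear combination, modulo a prime, of its own symbol and those of its neighbors. The model was introduced in~\cite{pasqualetti}, with applications to averaging and pose estimation. It was later extended to leader-following~\cite{xu} and to synchronization~\cite{meng,source}.

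Over the real numbers, a graph can be weighted for asymptotic consensus exactly when it has a spanning tree. Over a finite field, all eigenvalues but one must vanish, so the weights have to solve a system of polynomial equations. Hengster-Movri\'c, Lehk\'y and Adib Yaghmaie~\cite{source} show that the same weights synchronize identical stabilizable linear agents. They single out the admissible topologies as the main remaining problem, and generate examples by similarity transformations, which do not preserve a prescribed graph. For a prescribed graph, \cite[Theorem~5.1]{pasqualetti} bounds the number of solutions from below when there are more than $(N^2+N)/2$ edges, but these solutions may leave edges unused. The problem is described as NP-hard in~\cite{source}. This goes back to the observation in~\cite[Section~5.1]{pasqualetti} that general polynomial systems are NP-hard, which is not a reduction to the consensus equations.

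Several related results are known. Over an algebraically closed field, the diagonal of a matrix can be chosen to assign any spectrum~\cite{friedland}; see~\cite{cobb} for recent work. That diagonal need not lie in $\Fp$. Indeed, a directed $n$-cycle with loops supports a nilpotent matrix only over fields containing the $n$-th roots of unity~\cite[Theorem~4.6]{vandermeulen}. Graph criteria for controllability carry over to large finite fields~\cite{sundaram}, but there a polynomial has to be nonzero, whereas here $N-1$ polynomials have to vanish.

This paper makes three contributions. First, for $p>10(N!)^5$, we show that \textit{every} strongly connected graph is admissible, however sparse, and we find the number of its admissible matrices to leading order. Second, in the same range, we determine exactly the primes for which the classical spanning tree criterion is valid. They are those with $p\equiv1 \pmod{\lcm(1,\dots,N-1)}$. Necessity comes from the cycle obstruction of~\cite{vandermeulen}, and the new part is sufficiency for all graphs. Third, we prove that admissibility is NP-complete over each fixed $\Fp$ with $p$ odd, already for strongly connected graphs. Thus the same class of graphs that is always admissible over large alphabets is hard to decide over a fixed one.

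The remainder of this section fixes the definitions. Section~\ref{sec:strong} treats strongly connected graphs and Section~\ref{sec:tree} treats graphs with a spanning tree. Both rest on Proposition~\ref{Prop:main}, which is proved in Section~\ref{sec:algebra}. Section~\ref{sec:complexity} proves NP-completeness, Section~\ref{sec:example} works out two small examples, and Section~\ref{sec:conclusion} lists what remains open.

\subsection{Admissible Matrices and Topologies} \noindent
Throughout, $p$ is a prime. We write $P_A(\lambda)=\det(\lambda I-A)$, $\adj(A)$ for the adjugate of $A$, $\one$ for the vector of ones, and $\be_i$ for the $i$-th basis vector. The adjugate of a $1\times1$ matrix is $1$. If $A$ is singular and $\adj(A)\ne0$, then $\adj(A)=xy^\top$ with $Ax=0$ and $y^\top A=0$.

A \textit{topology} $\cG=(\mathcal V,\mathcal E)$ is a directed graph without loops or repeated edges, with $N$ nodes and $M$ edges. The pair $(i,j)\in\mathcal E$ is an edge from $j$ to $i$. A matrix $E=(e_{ij})$ \textit{realizes} $\cG$ if, for $i\neq j$, one has $e_{ij}\ne0$ exactly when $(i,j)\in\mathcal E$. The \textit{self-weights} $e_{ii}$ involve no communication and are unrestricted.

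\begin{Def}
A matrix $E\in\Fp^{N\times N}$ is \textit{admissible} if
\begin{equation}\label{eq:admissible}
E\one=\one,\qquad P_E(\lambda)=\lambda^{N-1}(\lambda-1).
\end{equation}
A topology is \textit{admissible over} $\Fp$ if an admissible matrix realizes it.
\end{Def}

By~\cite[Theorems~4.3 and~4.4]{pasqualetti}, \eqref{eq:admissible} characterizes the matrices for which $x(\tau+1)=Ex(\tau)$ reaches a consensus that is not always zero. In that case $E^{N-1}=\one\pi^\top$, where $\pi^\top E=\pi^\top$ and $\pi^\top\one=1$.

An admissible topology has a spanning tree. Otherwise two strongly connected components have no incoming edges, and each contributes an eigenvalue $1$. Given a spanning tree, the unique component without incoming edges is the \textit{root component}, and the others are \textit{follower components}. A topology is \textit{bidirectional} if the reverse of each edge is an edge.

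\begin{Rem}
As in~\cite{source}, all edges of the topology must be used. If zero edge-weights were allowed, existence would be trivial, since each agent could copy its parent in a spanning tree.
\end{Rem}

\subsection{\texorpdfstring{Varieties over $\Fp$}{Varieties over F\_p}} \noindent
Let $\KK$ be the algebraic closure of $\Fp$. Varieties and their irreducible components are taken over $\KK$, so irreducible means absolutely irreducible. We use the following standard facts. A smooth point lies on only one irreducible component, so the connected components of a smooth variety are irreducible. A closed set is defined over $\Fp$ if and only if it is stable under the Frobenius map, which raises all coordinates to the $p$-th power.

\begin{Lem}\label{Lem:count}
Let $\Delta\ge2$ and $p>10\Delta^5$. Let $Y$ be an irreducible affine variety defined over $\Fp$, of degree at most $\Delta$ and dimension $r$, $1\le r\le\Delta$. Let $f$ be a polynomial over $\Fp$ of degree at most $3\Delta$, not identically zero on $Y$. Then the number of $\Fp$-points of $Y$ with $f\ne0$ is
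\begin{equation*}
(1+\theta)p^r,\qquad |\theta|\le 3\Delta^2/\sqrt p<1 .
\end{equation*}
\end{Lem}

\begin{proof}
By~\cite[Theorem~7.1]{cafure}, an absolutely irreducible affine $\Fp$-variety of dimension $r>0$ and degree $d$, with $p>2(r+1)d^2$, has $p^r$ points over $\Fp$ up to an error of at most
\begin{equation*}
(d-1)(d-2)p^{r-1/2}+5d^{13/3}p^{r-1}.
\end{equation*}
This applies to $Y$. By B\'ezout's inequality and~\cite[Lemma~2.1]{cafure}, at most $3\Delta^2p^{r-1}$ of the points satisfy $f=0$. Hence
\begin{equation*}
|\theta|\le \Delta^2/\sqrt p+(5\Delta^{13/3}+3\Delta^2)/p .
\end{equation*}
As $\sqrt p>3\Delta^{5/2}$, the second term is below $2\Delta^2/\sqrt p$, and $3\Delta^2/\sqrt p<1$.
\end{proof}

\section{Consensus on Strongly Connected Graphs} \label{sec:strong} \noindent
We first set the row sums aside, and restore them later by a diagonal similarity. For a topology $\cG$ with $n$ nodes and $m$ edges, let $V_\cG\cong\KK^{n+m}$ be the space of matrices that vanish off the edges and the diagonal. Define the cones
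\begin{align*}
X_\cG&=\{A\in V_\cG: P_A(\lambda)=\lambda^{n-1}(\lambda-\Tr A)\},\\
Z_\cG&=\{A\in V_\cG: P_A(\lambda)=\lambda^{n}\}.
\end{align*}
They are cut out by $n-1$ and $n$ coefficients of $P_A$, respectively.

\begin{Def}\label{Def:regular}
A matrix $A\in V_\cG$ is \textit{regular} if a) all its edge-weights are nonzero, b) $\adj(A)$ has no zero entry, and c) the Jacobian of the $n$ non-leading coefficients of $P_A$, as functions on $V_\cG$, has rank $n$ at $A$.
\end{Def}

Condition c) is taken from the nilpotent-Jacobian method~\cite{drew}. Regularity is an open condition defined over $\Fp$. A regular point of $X_\cG$, or of $Z_\cG$, is a smooth point of that variety.

\begin{Prop}\label{Prop:main}
Let $\cG$ be strongly connected with $n<p$ nodes. Then:
\begin{itemize}
\item[a)] every irreducible component of $Z_\cG$ contains a regular matrix;
\item[b)] $X_\cG$ is irreducible;
\item[c)] if $p\equiv1\pmod{\lcm(1,\dots,n)}$, or if $\cG$ is bidirectional, some irreducible component of $Z_\cG$ is defined over $\Fp$.
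\end{itemize}
\end{Prop}

The proof occupies Section~\ref{sec:algebra}.

\begin{Theo}\label{Theo:strong}
Let $\cG$ be strongly connected, with $N\ge2$ nodes and $M$ edges, and let $p>10(N!)^5$. Then $\cG$ is admissible over $\Fp$. The number of admissible matrices realizing $\cG$ is
\begin{equation}\label{eq:count}
(1+\theta)\frac{p^{M}}{(p-1)^{N-1}},\qquad |\theta|\le\frac{3(N!)^2}{\sqrt p}<1 .
\end{equation}
The same estimate holds for the number of those with $e_{ii}\neq0$ and $\pi_i\ne0$ for all $i$.
\end{Theo}

\begin{proof}
Let $Y=\{A\in X_\cG:\Tr A=1\}$. By Proposition~\ref{Prop:main}, $X_\cG$ is irreducible and has a regular point, so its dimension is $M+1$. Its open subset $\Tr A\ne0$ contains $\be_1\be_1^\top$ and is isomorphic to $(\KK\setminus\{0\})\times Y$. Hence $Y$ is irreducible of dimension $M\le N!$. It is cut out by equations over $\Fp$ of degrees at most $1,\dots,N$, so its degree is at most $\Delta=N!$.

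Consider the pairs $(E,x)$ in which $E$ is an admissible realization of $\cG$ and $x\in(\Fp\setminus\{0\})^N$ has $x_1=1$. Since the eigenvalue $1$ is simple, the map
\begin{equation*}
(E,x)\mapsto A=\diag(x)\,E\,\diag(x)^{-1}
\end{equation*}
is a bijection onto the set $U$ of those $\Fp$-points of $Y$ whose edge-weights are nonzero and whose right eigenvector for the eigenvalue $1$ has no zero entry. The desired number is therefore $|U|/(p-1)^{N-1}$.

Let $f$ be the product of the $N+M$ coordinates of $A$ and the $N$ diagonal entries of $\adj(I-A)$. Its degree is at most $N^2+N(N-1)\le3\Delta$. No factor vanishes identically on $Y$. Indeed, at $\be_i\be_i^\top\in Y$ the $i$-th diagonal entries of $A$ and of $\adj(I-A)$ equal $1$, and $\be_i\be_i^\top+\be_i\be_j^\top\in Y$ for each edge $(i,j)$. By irreducibility, $f$ is not identically zero on $Y$.

Every column of $\adj(I-A)$ is a multiple of the right eigenvector, so the $\Fp$-points of $Y$ with $f\neq0$ belong to $U$. Lemma~\ref{Lem:count}, applied to $f$ and to the constant $1$, bounds $|U|$ from both sides and gives~\eqref{eq:count}.

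Finally, $\adj(I-E)$ has trace $P_E'(1)=1$, so it equals $\one\pi^\top$. The diagonal of $\adj(I-A)$ is thus $\pi$, and the points with $f\ne0$ correspond exactly to the matrices in the last claim.
\end{proof}

\begin{Rem}
The topology has $(p-1)^M$ row-stochastic realizations. By~\eqref{eq:count}, the admissible fraction is asymptotic to $p^{-(N-1)}$ as $p\to\infty$, whichever strongly connected graph is chosen. To leading order, a random weighting of a directed ring is as likely to reach consensus as one of the complete graph.
\end{Rem}

\begin{Rem}
When all $\pi_i\ne0$, agent $i$ can load its datum $z_i\in\Fp$ as $x_i(0)=z_i/(N\pi_i)$. After $N-1$ steps every agent holds $N^{-1}\sum_i z_i$. Under the assumptions of Theorem~\ref{Theo:strong}, exact averaging is thus possible with constant weights, one state symbol per agent, and this local scaling of the inputs.
\end{Rem}

\section{Consensus on Graphs with a Spanning Tree} \label{sec:tree} \noindent
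The root component takes up the eigenvalue $1$, so the diagonal block of each follower component must be nilpotent. This brings in the arithmetic of $p$.

\begin{Theo}\label{Theo:tree}
Let $1\le s<N$ and $p>10(N!)^5$. The following are equivalent:
\begin{itemize}
\item[a)] every $N$-node topology that has a spanning tree, and whose follower components have at most $s$ nodes, is admissible over $\Fp$;
\item[b)] $p\equiv1\pmod{\lcm(1,\dots,s)}$.
\end{itemize}
The equivalence persists if a) also allows bidirectional follower components of any size. In particular, for these primes, the admissible $N$-node topologies are exactly those with a spanning tree if and only if $p\equiv1\pmod{\lcm(1,\dots,N-1)}$.
\end{Theo}

\begin{proof}
Necessity follows the argument of~\cite{vandermeulen}. For $2\le j\le s$, let $\cG_j$ consist of a leader, a directed $j$-cycle receiving one edge from the leader, and $N-j-1$ nodes that receive only from the leader. In an admissible realization the block of the cycle is nilpotent. If $c\ne0$ is the product of the edge-weights on the cycle, this means
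\begin{equation}\label{eq:cycle}
\prod\nolimits_{i\text{ on the cycle}}(\lambda-e_{ii})=\lambda^j+c .
\end{equation}
Whenever $p\nmid j$, the roots of~\eqref{eq:cycle} are distinct. Their ratios give $j$ distinct $j$-th roots of unity in $\Fp$, whence $j\mid p-1$.

For sufficiency, weight the root component by Theorem~\ref{Theo:strong}, or by the self-weight $1$ if it is a single node. Let $\cH$ be a follower component with $n$ nodes. There is a nilpotent $A\in\Fp^{n\times n}$ that realizes $\cH$ and has $\adj(A)=xy^\top$, where $x,y\in\Fp^n$ have no zero entry. For $n=1$, take $A=0$. For $n\ge2$, Proposition~\ref{Prop:main} gives a component of $Z_\cH$ that is defined over $\Fp$ and has a regular point. Its dimension is the number of edges of $\cH$, and its degree is at most $n!$. Apply Lemma~\ref{Lem:count} to it, with $f$ the product of the edge-weights and the diagonal entries of $\adj(A)$.

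Call a node of $\cH$ an \textit{entry} if it receives an edge from outside $\cH$. There is at least one entry. As $p\ge3$, we can choose $r\in\Fp^n$ that is nonzero exactly at the entries and has $y^\top r\ne0$. The $n$ coordinates of $\adj(\mu I-A)r$ are polynomials in $\mu$ of degree less than $n$, and none vanishes at $\mu=0$. Since $p-1>n(n-1)$, they are all nonzero at some $\mu\in\Fp\setminus\{0\}$. Then
\begin{equation*}
\xi=(I-A/\mu)^{-1}r=\mu^{1-n}\adj(\mu I-A)r
\end{equation*}
has no zero coordinate. The matrix $E_\cH=\diag(\xi)^{-1}(A/\mu)\diag(\xi)$ is nilpotent, realizes $\cH$, and satisfies
\begin{equation*}
\one-E_\cH\one=\diag(\xi)^{-1}r .
\end{equation*}
So its row sums differ from $1$ exactly at the entries. For $p\ge3$, a nonzero element of $\Fp$ is a sum of any prescribed positive number of nonzero elements. We can therefore give nonzero weights to all edges entering $\cH$ so that every row sums to $1$.

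Doing this for each follower component gives a row-stochastic realization of the whole topology. It is block triangular, with an admissible root block and nilpotent follower blocks, so it satisfies~\eqref{eq:admissible}.
\end{proof}

\begin{Cor}\label{Cor:alphabet}
For $N\ge5$, let $p_N$ be the least prime over which every $N$-node topology with a spanning tree is admissible. Then
\begin{equation*}
e^{(1+o(1))N}=\lcm(1,\dots,N-1)<p_N\le N^{O(N)} .
\end{equation*}
\end{Cor}

\begin{proof}
By~\eqref{eq:cycle}, $\cG_j$ is not admissible if $p\nmid j$ and $j\nmid p-1$, whatever the size of $p$. This excludes all $p<N$: take $j=3$ for $p=2$, $j=4$ for $p=3$, and $j=p-2$ otherwise. For $p\ge N$ it forces $\lcm(1,\dots,N-1)\mid p-1$. The growth of this modulus is the prime number theorem. For the upper bound, Linnik's theorem~\cite{linnik} gives a prime $p\equiv1\pmod q$ with $p\le q^{O(1)}$. Take $q=10(N!)^5$ and apply Theorem~\ref{Theo:tree}.
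\end{proof}

\begin{Rem}
Corollary~\ref{Cor:alphabet} shows that a large alphabet is unavoidable. A field serving all graphs with a spanning tree needs $\Omega(N)$ bits per symbol, and $O(N\log N)$ bits suffice.
\end{Rem}

\begin{Rem}
By~\cite[Theorem~2]{source}, any admissible matrix synchronizes identical finite-field stabilizable linear agents, using a gain that does not depend on the graph. The topologies shown admissible in Theorems~\ref{Theo:strong} and~\ref{Theo:tree} therefore support synchronization of all such agents over $\Fp$.
\end{Rem}

\section{Algebraic Details on the Consensus Variety} \label{sec:algebra} \noindent
This section proves Proposition~\ref{Prop:main} by adding one path to the graph at a time. When the new path is weakly coupled, its self-weights are, to first order, proportional to distinct roots of unity. For nilpotent matrices, different choices of these roots can lie on different components. With one free eigenvalue, the roots of unity deform into the roots of a generic trinomial, and its Galois group connects all the choices.

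\subsection{Two Auxiliary Results}

\begin{Lem}\label{Lem:finite}
Let $\cG$ have $n$ nodes and $m$ edges. The projection $Z_\cG\to\KK^m$ onto the edge-weights is finite. Every component of $Z_\cG$ has dimension $m$ and maps onto $\KK^m$. Every component of $X_\cG$ contains a component of $Z_\cG$.
\end{Lem}

\begin{proof}
The finiteness is the mechanism behind~\cite{friedland}. The equations of $Z_\cG$ are homogeneous, and the only nilpotent diagonal matrix is $0$. By homogeneous Noether normalization, the coordinate ring of $Z_\cG$ is a finite module over the polynomial ring in the edge-weights. Each component has dimension at least $(n+m)-n=m$. Finite maps are closed and preserve dimension, which gives the second claim.

A component of $X_\cG$ is a cone of dimension at least $m+1$. Its section by $\Tr A=0$ contains $0$, so it is a closed subset of $Z_\cG$ of dimension at least $m$. It therefore contains a component of $Z_\cG$.
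\end{proof}

\begin{Lem}\label{Lem:trinomial}
Let $2\le n<p$ and $0\le k<n$, and put
\begin{equation*}
g_{a,b}(y)=ay^n-by^{n-1}+1 .
\end{equation*}
The set $\Gamma$ of all $(a,b,\delta)\in\KK^{2+k}$ such that $\delta_1,\dots,\delta_k$ are distinct simple roots of $g_{a,b}$ is irreducible.
\end{Lem}

\begin{proof}
Since the roots are simple, $\Gamma$ is \'etale over the $(a,b)$-plane, and each of its components dominates that plane. The components thus correspond to the orbits of the Galois group of $g_{a,b}$ over $\KK(a,b)$ on $k$-tuples of distinct roots. The reciprocals of the roots solve $z^n-bz+a=0$. Over a field whose characteristic does not divide $n(n-1)$, this trinomial with indeterminate $a,b$ has the full symmetric group as its Galois group~\cite{uchida,cohen}. So there is one orbit.
\end{proof}

\subsection{Attaching an Ear} \label{subsec:ear} \noindent
Let $\cH$ be strongly connected with $h\ge1$ nodes. An \textit{ear} is a directed path from a node $v$ of $\cH$ to a node $u$ of $\cH$ through $k\ge0$ new nodes. For $k\ge1$ we allow $u=v$, and for $k=0$ the ear is a single new edge. Every strongly connected topology is built from one node by successively attaching ears~\cite{bangjensen}.

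Let $\cG$ be $\cH$ with one ear attached, and let $n=h+k$, so that $n\ge2$. Assume $n<p$. For $A\in V_\cH$, $c\in\KK$ and $d\in\KK^k$, define the matrix
\begin{equation}\label{eq:B}
B(A,c,d)=\begin{bmatrix}A& c\,\be_u\be_1^\top\\ \be_k\be_v^\top& J(d)\end{bmatrix}\in V_\cG ,
\end{equation}
where $J(d)$ is upper bidiagonal, with diagonal $d$ and ones above it. For $k=0$, read~\eqref{eq:B} as $A+c\,\be_u\be_v^\top$. Put
\begin{equation*}
Q(\lambda)=\prod\nolimits_{i=1}^k(\lambda-d_i),\qquad \phi_A(\lambda)=[\adj(\lambda I-A)]_{vu}.
\end{equation*}
The Schur complement of $\lambda I-J(d)$ in $\lambda I-B$ is
\begin{equation}\label{eq:schur}
\lambda I-A-\frac{c}{Q(\lambda)}\be_u\be_v^\top ,
\end{equation}
and hence
\begin{equation}\label{eq:PB}
P_B=Q\,P_A-c\,\phi_A .
\end{equation}

Let $A$ be regular. Then $\phi_A(0)\ne0$, and $\psi_A=\phi_A/\phi_A(0)$ is a polynomial of degree less than $h$. Introduce parameters $t,a,b\in\KK$ and $\delta\in\KK^k$, and set
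\begin{equation}\label{eq:scaling}
d_i=ta\delta_i,\qquad c=t^na^{n-1}/\phi_A(0).
\end{equation}
For $w=(A,t,a,b,\delta)$, write $\beta(w)$ for the resulting matrix~\eqref{eq:B}. We want its spectrum to be $(tb,0,\dots,0)$. By~\eqref{eq:PB}, the error in its characteristic polynomial is
\begin{equation*}
R\coloneqq P_{\beta(w)}-\lambda^{n-1}(\lambda-tb)=Q\,P_A-F,
\end{equation*}
where $F=\lambda^{n-1}(\lambda-tb)+t^na^{n-1}\psi_A(\lambda)$. With $\quo$ denoting the quotient in polynomial division, define
\begin{equation}\label{eq:system}
\begin{aligned}
\Theta&=P_A-\quo(F,Q),\\
\Psi_i&=\delta_i^{n-1}(a\delta_i-b)+\psi_A(ta\delta_i),\quad i=1,\dots,k .
\end{aligned}
\end{equation}
The polynomial $\Theta$ has degree less than $h$, so $(\Theta,\Psi)$ consists of $n$ scalar functions of $w$. Substitution gives the identities
\begin{equation}\label{eq:R}
\quo(R,Q)=\Theta,\qquad R(d_i)=-t^na^{n-1}\Psi_i .
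\end{equation}

\begin{Def}
Let $W$ be the set of all $w$ such that $A$ is regular, the $\delta_i$ are distinct and nonzero, $(\Theta,\Psi)=0$, and the Jacobian of $(\Theta,\Psi)$ with respect to $(A,\delta)$ has rank $n$. Let $W'$ be its slice $a=-1$, $b=0$.
\end{Def}

Both sets are defined over $\Fp$. By the rank condition, both are smooth, and the map $t:W'\to\KK$ is smooth. In particular, $t$ is nonconstant on every component of $W'$.

\begin{Lem}\label{Lem:boundary}
A point $w$ with $ta=0$ lies in $W$ if and only if $A$ is a regular point of $X_\cH$, $\Tr A=tb$, and $(a,b,\delta)\in\Gamma$. Moreover, $\beta(W)\subset X_\cG$ and $\beta(W')\subset Z_\cG$.
\end{Lem}

\begin{proof}
Fix $(t,a,b)$ with $ta=0$. Then $Q=\lambda^k$ and $F=\lambda^{n-1}(\lambda-tb)$. Identically in $(A,\delta)$, \eqref{eq:system} becomes
\begin{equation*}
\Theta=P_A-\lambda^{h-1}(\lambda-tb),\qquad \Psi_i=g_{a,b}(\delta_i).
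\end{equation*}
The Jacobian is block diagonal. Its first block has rank $h$ because $A$ is regular, and its second block is $\diag(g_{a,b}'(\delta_i))$. Roots of $g_{a,b}$ are nonzero, so the first claim follows.

For the second claim it suffices to show $R=0$ on $W$. If $ta=0$, then $R=\lambda^k\Theta=0$. If $ta\ne0$, then by~\eqref{eq:R} the polynomial $R$ has degree less than $k$ and vanishes at the $k$ distinct points $d_i$.
\end{proof}

On $W'$, define
\begin{equation}\label{eq:Ahat}
\hat A=A+\frac{(-1)^{n-1}t^{h}}{\phi_A(0)\,\delta_1\cdots\delta_k}\,\be_u\be_v^\top .
\end{equation}
At $t=0$ this is $A$. For $t\ne0$, the scalar in~\eqref{eq:Ahat} equals $c/Q(0)$.

\begin{Lem}\label{Lem:regular}
Let $w$ be a point of $W'$, over $\KK$ or an extension field, with $t\ne0$. If $\adj(\hat A)$ has no zero entry, then $B=\beta(w)$ is regular.
\end{Lem}

\begin{proof}
The edge-weights of $B$ are those of $A$, the weight $c\neq0$, and ones. This is condition a) of Definition~\ref{Def:regular}.

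By~\eqref{eq:schur}, the block of $\adj(-B)$ indexed by the nodes of $\cH$ is $Q(0)\adj(-\hat A)$, which has no zero entry. As $B$ is nilpotent, $\adj(B)=xy^\top$, with $Bx=0$, $y^\top B=0$, and $x,y$ nonzero at all nodes of $\cH$. Denote their entries on the new nodes by $x_i',y_i'$. They satisfy
\begin{equation*}
d_ix_i'=-x_{i+1}',\qquad d_iy_i'=-y_{i-1}',\qquad i=1,\dots,k,
\end{equation*}
where $x_{k+1}'=x_v$ and $y_0'=cy_u$. So these entries are nonzero as well, which gives b).

Finally, keep $t,a,b$ fixed. By~\eqref{eq:R}, $(\Theta,\Psi)$ is the vector of the $n$ coefficients of $R$ multiplied by a matrix $\Lambda(\delta)$ with polynomial entries. Since $R=0$ at $w$, the Jacobian of $(\Theta,\Psi)$ with respect to $(A,\delta)$ is $\Lambda(\delta)$ times that of $R$. The former has rank $n$, so the latter does too. As $R=P_B-\lambda^n$ depends on $(A,\delta)$ only through $B\in V_\cG$, the chain rule gives c).
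\end{proof}

\subsection{Proof of Proposition~\ref{Prop:main}}

\begin{proof}
For a single node, $X_\cG=\KK$, $Z_\cG=\{0\}$, and every matrix is regular. We proceed by induction along a sequence of ears. Use the notation of Section~\ref{subsec:ear}, and assume a) and b) for $\cH$.

\noindent\textbf{All points of $W$ with $t=0$ lie on one component.}
By Lemma~\ref{Lem:boundary}, these points form the union of the sets
\begin{equation*}
\Gamma_A=\{A\}\times\{0\}\times\Gamma,\qquad A\in Z_\cH\text{ regular}.
\end{equation*}
Each $\Gamma_A$ is irreducible by Lemma~\ref{Lem:trinomial}. Fix a $k$-tuple $\eta$ of distinct $(n-1)$-th roots of unity in $\KK$, which exists because $k\le n-1<p$. Since $g_{0,1}=1-y^{n-1}$, we have $(0,1,\eta)\in\Gamma$. By Lemma~\ref{Lem:boundary}, $W$ contains
\begin{equation*}
\Sigma=\{(A,\Tr A,0,1,\eta): A\in X_\cH\text{ regular}\}.
\end{equation*}
This set is nonempty and irreducible by the induction hypothesis. It meets each $\Gamma_A$, at $(A,0,0,1,\eta)$. Hence $\Sigma$ and all the $\Gamma_A$ lie in one connected component $W_0$ of $W$. As $W$ is smooth, $W_0$ is irreducible. Fix a component $C$ of $X_\cG$ that contains $\beta(W_0)$.

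\noindent\textbf{Every component $Y$ of $Z_\cG$ has a regular point on $C$.}
By a) for $\cH$ and Lemma~\ref{Lem:finite}, the non-regular points of $Z_\cH$ form a set of dimension less than the number of edges of $\cH$. So there are edge-weights $\omega$ on $\cH$ such that every point of $Z_\cH$ with these weights is regular.

Let $\Omega$ be an algebraic closure of the Laurent series field $\KK((\epsilon))$. Let $\mathcal O$ be its valuation ring, and let a bar denote reduction to the residue field $\KK$. By Lemma~\ref{Lem:finite}, $Y$ has a point over $\Omega$ with any prescribed edge-weights. Choose one of the form $B=B(A,\epsilon,d)$, where $A$ has the edge-weights $\omega$. By finiteness, the diagonal entries of $B$ are integral over $\KK[\epsilon]$, so they lie in $\mathcal O$.

Reducing~\eqref{eq:PB} gives $\bar Q\,P_{\bar A}=\lambda^n$. Thus $\bar A\in Z_\cH$, and $\bar A$ is regular by the choice of $\omega$. In particular, $\phi_A(0)$ is a unit of $\mathcal O$. Choose $t\in\Omega$ with $(-1)^{n-1}t^n=\epsilon\,\phi_A(0)$, so that $t\ne0$ and $\bar t=0$. Put $\delta_i=-d_i/t$ and $w=(A,t,-1,0,\delta)$. Then $\beta(w)=B$ and $R=0$, so $(\Theta,\Psi)=0$ by~\eqref{eq:R}.

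Moreover, $Q$ divides $F$. Substituting $\lambda=-ty$ shows that
\begin{equation*}
\prod\nolimits_{i=1}^k(y-\delta_i)\quad\text{divides}\quad y^n-\psi_A(-ty).
\end{equation*}
The right-hand side is monic over $\mathcal O$ and reduces to $y^n-1$, which has simple roots. Hence the $\delta_i$ lie in $\mathcal O$ and reduce to distinct $n$-th roots of unity. Since $g_{-1,0}=1-y^n$, it follows that $\bar w\in\Gamma_{\bar A}\subset W_0$.

The open conditions that define $W$ hold at $\bar w$, so they hold at $w$. A closed set defined over $\KK$ that contains $w$ also contains $\bar w$. The components of $W$ are disjoint, so $w$ is a point of $W_0$, and $B$ is a point of $C$. Also, $\hat A$ reduces to $\bar A$, so $\adj(\hat A)$ has no zero entry. By Lemma~\ref{Lem:regular}, $B$ is regular. Thus $Y\cap C$ has a regular point over $\Omega$, and by the Nullstellensatz it has one over $\KK$.

This proves a) for $\cG$. By Lemma~\ref{Lem:finite}, any component of $X_\cG$ contains some $Y$. It therefore shares a smooth point of $X_\cG$ with $C$, and so it equals $C$. This proves b).

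\noindent\textbf{A component of $Z_\cG$ defined over $\Fp$.}
Suppose that $Z_\cH$ has a component $Y_\cH$ defined over $\Fp$, and that $\Fp$ contains a $k$-tuple $\zeta$ of distinct $n$-th roots of unity. The set
\begin{equation*}
\{(A,0,-1,0,\zeta):A\in Y_\cH\text{ regular}\}\subset W'
\end{equation*}
is nonempty, irreducible and Frobenius-stable. So the component $W_0'$ of the smooth variety $W'$ that contains it is Frobenius-stable. Neither $t$ nor any entry of $\adj(\hat A)$ vanishes identically on $W_0'$. By Lemma~\ref{Lem:regular}, the irreducible, Frobenius-stable set $\beta(W_0')$ contains a regular point. It therefore lies in exactly one component of $Z_\cG$, and that component is Frobenius-stable.

It remains to find $\zeta$ at every step. Under the congruence in c), $\Fp$ contains all roots of unity of the orders that occur. If $\cG$ is bidirectional, build a bidirectional spanning tree first, attaching each new leaf as an ear with $k=1$ and $u=v$. Then attach the remaining edges as ears with $k=0$. In these steps $\zeta=(1)$ or the empty tuple will do. This proves c).
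\end{proof}

\section{Complexity over a Fixed Field} \label{sec:complexity} \noindent
Now let $p$ be fixed and $N$ grow. Over $\mathbb F_2$, a topology has exactly one row-stochastic realization, so admissibility is decided in polynomial time. All other primes behave differently.

\subsection{A Cancellation Problem} \noindent
The \textit{support} of a polynomial is the set of exponents with nonzero coefficients. An instance of \textit{Cancellation} is an integer $D$, written in unary, and a nonempty list of pairs $(S_\nu,T_\nu)$ of nonempty subsets of $\{0,\dots,D\}$. It asks for $f_\nu,g_\nu\in\Fp[z]$, with supports exactly $S_\nu$ and $T_\nu$, such that
\begin{equation}\label{eq:cancel}
f_\nu(1)=1\ \text{ for all }\nu,\qquad \sum\nolimits_\nu f_\nu g_\nu=0 .
\end{equation}

\begin{Lem}\label{Lem:cancel}
Cancellation is NP-hard for every fixed odd $p$.
\end{Lem}

\begin{proof}
For $p\ge5$, we reduce from graph coloring with $p-2\ge3$ colors~\cite{garey}. Take a graph without isolated vertices and number its edges $e=1,2,\dots$. Give each vertex $i$ the pair $(\{0,1\},\{2e:e\ni i\})$, and each edge $e$ the pair $(\{0\},\{2e+1\})$. Then $f_i=\alpha_i+(1-\alpha_i)z$ with $\alpha_i\notin\{0,1\}$. For $e=\{i,j\}$, the coefficients of $z^{2e}$ and $z^{2e+1}$ in~\eqref{eq:cancel} vanish exactly when
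\begin{equation*}
b_{ie}\alpha_i+b_{je}\alpha_j=0,\qquad b_{ie}+b_{je}+b_e=0 .
\end{equation*}
Here $b_{ie},b_{je},b_e$ are coefficients of $g_i,g_j,g_e$ that occur in no other equation. They can all be chosen nonzero if and only if $\alpha_i\ne\alpha_j$.

For $p=3$, take a loopless multigraph, and label its vertices and edges by distinct integers. For each incidence of a vertex $i$ with an edge $e$, use the pair $(\{i,e\},\{0\})$. The normalization in~\eqref{eq:cancel} forces $f_{ie}=2z^i+2z^e$. So $f_{ie}g_{ie}=b_{ie}(z^i+z^e)$, with $b_{ie}\neq0$ arbitrary. The sum vanishes exactly when $b_{ie}=-b_{je}$ for each edge $e=\{i,j\}$ and $\sum_{e\ni i}b_{ie}=0$ for each vertex $i$. This describes a nowhere-zero $\mathbb F_3$-flow. A connected plane graph is $3$-colorable if and only if its dual, with loops deleted, has such a flow~\cite{tutte}. Planar $3$-colorability is NP-complete~\cite{garey}.
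\end{proof}

\subsection{Reduction to Admissibility}

\begin{Theo}\label{Theo:np}
For every fixed odd prime $p$, deciding whether a topology is admissible over $\Fp$ is NP-complete. This holds even for strongly connected topologies.
\end{Theo}

\begin{proof}
An admissible realization is a certificate that can be checked in polynomial time. For hardness, take an instance of Cancellation. Let $\rho$ be the least power of $p$ exceeding $4D+4$, and put
\begin{equation*}
\ell_0=(p-1)\rho,\qquad \ell_1=\ell_0+2D+2 .
\end{equation*}
The topology consists of a hub and two copies $\kappa=0,1$ of the instance. Copy $\kappa$ has a node $v_{\kappa\nu}$ for each $\nu$. For each $i\in S_\nu$ there is a path of $i+2$ edges from the hub to $v_{\kappa\nu}$. For each $j\in T_\nu$ there is a path of $\ell_\kappa+j$ edges from $v_{\kappa\nu}$ to the hub. All interior nodes of these paths are new, and the hub belongs to neither copy.

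This topology is strongly connected and has polynomial size. Each simple cycle $\gamma$ consists of a path from the hub to some $v_{\kappa\nu}$ and a path back. Its length satisfies
\begin{equation}\label{eq:lengths}
\ell_\kappa+2\le|\gamma|\le\ell_\kappa+2D+2,
\end{equation}
and in particular $(p-1)\rho<|\gamma|<p\rho$. Let $E$ be a realization, and let $c_\gamma$ be the product of the edge-weights on $\gamma$. Any two cycles meet at the hub, so
\begin{equation}\label{eq:det}
\begin{aligned}
\det(I-zE)={}&\prod\nolimits_i(1-e_{ii}z)\\
&-\sum\nolimits_\gamma c_\gamma z^{|\gamma|}\prod\nolimits_{i\notin\gamma}(1-e_{ii}z).
\end{aligned}
\end{equation}
A row-stochastic $E$ is admissible exactly when~\eqref{eq:det} equals $1-z$.

\noindent\textbf{In an admissible realization, one self-weight is $1$ and all others are $0$.}
For $\alpha\in\Fp\setminus\{0\}$, let the integer $m_\alpha$ be the number of self-weights equal to $\alpha$, reduced by one if $\alpha=1$. Each term of~\eqref{eq:det} omits fewer than $p\rho$ of the factors $1-e_{ii}z$. If $m_\alpha\ge p\rho$, every term would be divisible by $1-\alpha z$, and by $(1-z)^2$ in the case $\alpha=1$. The sum is $1-z$, so this is impossible. Hence $-1\le m_\alpha<p\rho$. Since all cycles are longer than $(p-1)\rho$, \eqref{eq:det} also gives the congruence of power series
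\begin{equation*}
\prod\nolimits_\alpha(1-\alpha z)^{m_\alpha}\equiv1\pmod{z^{(p-1)\rho+1}} .
\end{equation*}
Suppose that some $m_\alpha\ne0$, and let $\sigma$ be the largest power of $p$ dividing all the $m_\alpha$. Then $\sigma\le\rho$. With $y=z^\sigma$ we have $(1-\alpha z)^\sigma=1-\alpha y$, so
\begin{equation*}
\prod\nolimits_\alpha(1-\alpha y)^{m_\alpha/\sigma}\equiv1\pmod{y^{p}} .
\end{equation*}
The logarithmic derivative yields $\sum_\alpha(m_\alpha/\sigma)\alpha^j=0$ in $\Fp$ for $j=1,\dots,p-1$. This Vandermonde system is nonsingular, so $p$ divides every $m_\alpha/\sigma$. That contradicts the choice of $\sigma$. Thus all $m_\alpha=0$, as claimed.

\noindent\textbf{An admissible realization solves the instance.}
The first product in~\eqref{eq:det} is now $1-z$, so the sum over cycles vanishes. By~\eqref{eq:lengths}, copy $0$ contributes to it only in degrees up to $\ell_0+2D+3$, and copy $1$ only in degrees from $\ell_0+2D+4$ on. So each contribution vanishes separately.

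Choose a copy $\kappa$ in which all self-weights are zero, and let $\Phi=\sum c_\gamma z^{|\gamma|}$ over its cycles. Its contribution is $\Phi$ if the hub has self-weight $1$, and $(1-z)\Phi$ otherwise. Hence $\Phi=0$. In this copy, an interior node of a path has one incoming edge, whose weight must be $1$. Let the weights of the edges into $v_{\kappa\nu}$ be the coefficients of $f_\nu$, so that $f_\nu(1)=1$. Let the last weights on the paths from $v_{\kappa\nu}$ to the hub be the coefficients of $g_\nu$. These polynomials have the required supports, and
\begin{equation}\label{eq:Phi}
\Phi=z^{\ell_\kappa+2}\sum\nolimits_\nu f_\nu g_\nu .
\end{equation}
So~\eqref{eq:cancel} holds.

\noindent\textbf{A solution of the instance gives an admissible realization.}
Use the solution to weight both copies as just described. Give the hub the self-weight $1$ and all other nodes the self-weight $0$. Evaluating~\eqref{eq:cancel} at $z=1$ gives $\sum_\nu g_\nu(1)=0$, so the row of the hub sums to $1$, as do all other rows. By~\eqref{eq:det} and~\eqref{eq:Phi}, $\det(I-zE)=1-z$.
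\end{proof}

\begin{Rem}
One may also regard the set of nonzero self-weights as part of the topology. The same reduction then applies, with a single loop at the hub. Under that convention, Theorem~\ref{Theo:strong} covers the strongly connected graphs with a loop at every node.
\end{Rem}

\section{Numerical Examples} \label{sec:example} \noindent
The directed $3$-cycle already shows how root and follower components differ.

\subsection{The Cycle as a Root Component} \noindent
Let $p\ge5$. A row-stochastic realization of the cycle has self-weights $d_i$ and edge-weights $1-d_i$. It is admissible exactly when
\begin{equation*}
d_1+d_2+d_3=1,\qquad d_1d_2+d_1d_3+d_2d_3=0,
\end{equation*}
where nonzero edge-weights amount to $d_1d_2d_3\ne0$. The second equation defines a smooth projective conic with $p+1$ points. Three of them have $d_1d_2d_3=0$. Two have $d_1+d_2+d_3=0$ if $p\equiv1\pmod3$, and none otherwise. So there are $p-4$ or $p-2$ admissible matrices, in agreement with the leading term $p^3/(p-1)^2$ of~\eqref{eq:count}. Over $\mathbb F_5$, one of them is
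\begin{equation*}
E=\begin{bmatrix}4&2&0\\0&4&2\\3&0&3\end{bmatrix},\qquad E^2=\one\begin{bmatrix}1&1&4\end{bmatrix}.
\end{equation*}

\subsection{The Cycle as a Follower Component} \noindent
Now add a leader that feeds one node of the cycle. By~\eqref{eq:cycle}, this topology is not admissible for any $p\equiv2\pmod3$, however large. Over $\mathbb F_7$ it is realized by
\begin{equation*}
E=\begin{bmatrix}1&0&0&0\\0&3&5&0\\0&0&6&2\\5&5&0&5\end{bmatrix},\qquad E^3=\one\be_1^\top .
\end{equation*}
The self-weights $3,6,5$ of the followers are the three cube roots of $-1$ in $\mathbb F_7$.

\section{Conclusion} \label{sec:conclusion} \noindent
For $p>10(N!)^5$ and free self-weights, strong connectivity guarantees admissibility. In that range, a spanning tree guarantees it exactly when $\Fp$ contains the roots of unity of all orders below $N$. Over a fixed odd prime, admissibility is NP-complete, so no efficiently checkable graph criterion exists unless $\mathrm P=\mathrm{NP}$.

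Three questions remain open. The large-field proofs show that weights exist but give no efficient algorithm to find them. The threshold $10(N!)^5$ may be far from optimal, especially for bidirectional graphs. Finally, for large primes outside the congruence class of Theorem~\ref{Theo:tree}, we do not classify the individual follower components that obstruct consensus.

\begin{thebibliography}{99}

\bibitem{pasqualetti} F. Pasqualetti, D. Borra, and F. Bullo, ``Consensus networks over finite fields,'' \emph{Automatica}, vol.~50, pp.~349--358, 2014. Numbering as in arXiv:1301.4587.

\bibitem{xu} X. Xu and Y. Hong, ``Leader-following consensus of multi-agent systems over finite fields,'' arXiv:1405.1906, 2014.

\bibitem{meng} M. Meng, X. Li, and G. Xiao, ``Synchronization of networks over finite fields,'' \emph{Automatica}, vol.~115, 2020.

\bibitem{source} K. Hengster-Movri\'c, \v{S}. Lehk\'y, and F. Adib Yaghmaie, ``Consensus and synchronization of multi-agent systems over finite fields - graph topologies,'' arXiv:2604.14205, 2026.

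\bibitem{friedland} S. Friedland, ``Inverse eigenvalue problems,'' \emph{Linear Algebra Appl.}, vol.~17, pp.~15--51, 1977.

\bibitem{cobb} J. Cobb, M. Faust, and A. Kretschmer, ``Inverse eigenvalue problems, Floquet isospectrality and the Hilbert--Chow morphism,'' arXiv:2601.09604, 2026.

\bibitem{vandermeulen} K. N. Vander Meulen and A. Van Tuyl, ``Zero-nonzero patterns for nilpotent matrices over finite fields,'' arXiv:0812.0527, 2008.

\bibitem{sundaram} S. Sundaram and C. N. Hadjicostis, ``Structural controllability and observability of linear systems over finite fields with applications to multi-agent systems,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~60--73, 2013.

\bibitem{cafure} A. Cafure and G. Matera, ``Improved explicit estimates on the number of solutions of equations over a finite field,'' \emph{Finite Fields Appl.}, vol.~12, pp.~155--185, 2006.

\bibitem{drew} J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche, ``Spectrally arbitrary patterns,'' \emph{Linear Algebra Appl.}, vol.~308, pp.~121--137, 2000.

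\bibitem{linnik} Yu. V. Linnik, ``On the least prime in an arithmetic progression. I. The basic theorem,'' \emph{Mat. Sbornik}, vol.~15(57), pp.~139--178, 1944.

\bibitem{uchida} K. Uchida, ``Galois group of an equation $X^n-aX+b=0$,'' \emph{T\^ohoku Math. J.}, vol.~22, pp.~670--678, 1970.

\bibitem{cohen} S. D. Cohen, ``The Galois group of a polynomial with two indeterminate coefficients,'' \emph{Pacific J. Math.}, vol.~90, pp.~63--76, 1980.

\bibitem{bangjensen} J. Bang-Jensen and G. Gutin, \emph{Digraphs: Theory, Algorithms and Applications}, 2nd~ed. Springer, 2009.

\bibitem{garey} M. R. Garey, D. S. Johnson, and L. Stockmeyer, ``Some simplified NP-complete graph problems,'' \emph{Theoret. Comput. Sci.}, vol.~1, pp.~237--267, 1976.

\bibitem{tutte} W. T. Tutte, ``A contribution to the theory of chromatic polynomials,'' \emph{Canad. J. Math.}, vol.~6, pp.~80--91, 1954.

\end{thebibliography}

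\end{document}
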